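# A Sign-Counting Approach to the Uniform Convergence of Quantile Partial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Chen and Lee (2022), the uniform convergence of the sample quantile partial correlation (QPC) for $\beta$-mixing data. We count the residuals that change sign when the population quantile fit is replaced by the sample fit. A deterministic inequality bounds this count, so neither a rate for the quantile regression coefficients nor any empirical process theory is needed. The only result we import is a scalar Bernstein inequality that the original proof also uses. The argument also strengthens the theorem: the five-term probability bound reduces to a single term, and the range of the rate parameter extends from $\kappa<1/4$ to $\kappa<1/2$.

**Keywords:** variable screening; quantile partial correlation; $\beta$-mixing; dual certificate.

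## 1 Introduction

Forecasts of tail risk, such as the growth-at-risk of Adrian, Boyarchenko, and Giannone (2019), can draw on more predictors than there are observations. Screening shortens the list by ranking the predictors on a sample measure of association. Its justification is a bound showing that all these sample measures are close to their population values at once.

Fan and Lv (2008) develop this approach for linear models, and He, Wang, and Hong (2013) study marginal screening for quantiles. Ma, Li, and Tsai (2017) rank predictors by the QPC of Li, Li, and Tsai (2015) and state a uniform convergence bound for independent data. Chen and Lee (2022) report errors in that proof, narrow the range of rates, and treat $\beta$-mixing data.

The proof in Chen and Lee (2022) has four lemmas, one each for the least squares coefficients, the quantile regression coefficients, the numerator, and the denominator. Besides the Bernstein inequality of Merlevède, Peligrad, and Rio (2009), it uses Knight's identity, a Rademacher complexity bound for mixing sequences, the contraction principle, a Hoeffding inequality for dependent data, and a covering of a ball. The revised version, Chen and Lee (2024), keeps the four-lemma route. We know of no other proof for mixing data.

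This paper keeps the Bernstein inequality and removes the other tools. The sample QPC depends on the quantile fit only through the signs of its residuals. Suppose the population quantile scores can be made exactly orthogonal to the sample regressors by altering them only at small residuals. We show that few signs can then change, and we obtain the altered scores from one weighted least squares formula.

The ingredients have precedents. The altered scores are a feasible point for the dual of the linear program of Koenker and Bassett (1978), whose solutions give the regression rank scores of Gutenbrunner and Jurečková (1992). Chiang, Galvao, Wei, and Wu (2026, lemma 6) use the same feasible set in panel quantile regression. Dual certificates built by least squares are familiar from Fuchs (2004) and Candès and Tao (2005). Treating small and large residuals separately recalls Portnoy and Koenker (1997) and the margin arguments of Mammen and Tsybakov (1999). Comparing well-separated observations with independent ones is standard; see Yu (1994). Our contribution is the proof of the QPC bound from these ideas, through lemmas 1 and 2 below.

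Section 2 defines the QPC. Section 3 states the assumptions and three lemmas, and proves the theorem. Section 4 concludes, and the appendix proves the lemmas.

Throughout, $\tau\in(0,1)$ is fixed, $\psi_\tau(u)=\tau-1(u<0)$, and $\rho_\tau(u)=u\psi_\tau(u)$. We write $E_n[\xi]=\frac1n\sum_{i=1}^n\xi_i$ for a sample mean, $\|a\|$ for the Euclidean norm, and $\lambda_{\min}(A)$ for the smallest eigenvalue. Constants do not depend on $n$ or on the predictor index $j$, and "sufficiently large $n$" is uniform in $j$.

## 2 Model and QPC

We observe $\{Y_{i+1},X_i\}_{i=1}^n$, where $Y_{i+1}$ is scalar and $X_i\in\mathbb R^{p_n}$. Each predictor $j$ has a nonrandom conditioning set $S_j$ with $|S_j|\le r_n$, where $r_n\ge1$. An intercept counts as a constant covariate. For a given $j$, we abbreviate $Z_i=X_{i,S_j}$.

Let $\alpha_j^0$ minimize $E[\rho_\tau(Y_{i+1}-Z_i^T\alpha)-\rho_\tau(Y_{i+1})]$, and let $\theta_j^0$ minimize $E(X_{i,j}-Z_i^T\theta)^2$. Let $\hat\alpha_j$ and $\hat\theta_j$ be any minimizers of the corresponding sample criteria. The residuals are

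$$
e_i=Y_{i+1}-Z_i^T\alpha_j^0,\qquad \hat e_i=Y_{i+1}-Z_i^T\hat\alpha_j,
$$

$$
U_i=X_{i,j}-Z_i^T\theta_j^0,\qquad \hat U_i=X_{i,j}-Z_i^T\hat\theta_j .
$$

With $\sigma_j^2=EU_i^2$ and $\hat\sigma_j^2=E_n[\hat U^2]$, the population and sample QPC of $Y_{i+1}$ and $X_{i,j}$ given $X_{i,S_j}$ are

$$
qpcor_{\tau,j}=\frac{E[\psi_\tau(e_i)U_i]}{\sqrt{\tau(1-\tau)\sigma_j^2}},\qquad
\widehat{qpcor}_{\tau,j}=\frac{E_n[\psi_\tau(\hat e)\hat U]}{\sqrt{\tau(1-\tau)\hat\sigma_j^2}} .
$$

The sample QPC may be given any value when $\hat\sigma_j=0$. Chen and Lee (2022) write $\sigma_j^2$ as $var(U_i)$ and identify it with $EU_i^2$ in the proof of their lemma 5. The two agree when there is an intercept or the covariates are centered.

## 3 Theory of QPC

### 3.1 The existing bound

Write $\Delta_n=\max_{1\le j\le p_n}|\widehat{qpcor}_{\tau,j}-qpcor_{\tau,j}|$. The result to be proved is the following.

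**Theorem.** *(Theorem 1 in Chen and Lee (2022)) Let $0<\kappa<\frac14$ and $r_n=\max_j|S_j|=Cn^\gamma$ with $0\le\gamma<2\kappa$. Under their assumptions 3.1–3.4, there are positive constants $C_1^*,\dots,C_{10}^*$ such that, for sufficiently large $n$,*

$$
\begin{aligned}
P\left(\Delta_n\ge C_1^*r_n^{1/2}n^{-\kappa}\right)\le p_n\Big(&e^{-C_2^*n/r_n}+C_4^*r_ne^{-C_3^*n/r_n^2}+C_6^*r_ne^{-C_5^*n^{1-2\kappa}/r_n}\\
&+C_8^*e^{-C_7^*n^{1-4\kappa}}+C_{10}^*n^{1/2}e^{-C_9^*n^{1/2}}\Big).
\end{aligned}\tag{1}
$$

We show that the third term alone suffices.

### 3.2 A direct proof under mixing processes

The following conditions hold for every $j$, with positive constants.

**Assumption 3.1.** *The sequence $\{(Y_{i+1},X_{i,j},X_{i,S_j})\}_i$ is strictly stationary with $\beta(k)\le e^{-c_0k}$. Here $\beta(k)$ is the largest total variation distance between the joint law of a past and a future separated by lag $k$ and the product of their laws.*

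**Assumption 3.2.** *$|X_{i,j}|\le M_1$ and $|X_{i,S_j}^T\theta_j^0|\le M_2$.*

**Assumption 3.3.** *$\lambda_{\min}(E[X_{i,S_j}X_{i,S_j}^T])\ge m$ and $\sigma_j^2\ge c_\sigma$.*

**Assumption 3.4.** *$Y_{i+1}$ has a conditional density given $X_i$, and $\underline f\le f_{Y_{i+1}|X_i}(y)\le\bar f$ whenever $|y-X_{i,S_j}^T\alpha_j^0|\le h_0$.*

**Remark 1.** These are the conditions of Chen and Lee (2022), without their bounds $M_3$ and $M_4$, their upper eigenvalue bound, and their Lipschitz condition. We have made explicit three points on which their proof relies.

1. Their assumption 3.1 names only the individual predictors, but their lemmas 2–5 apply mixing inequalities to joint functions of the predictors and the response.
2. The bound $\sigma_j^2\ge c_\sigma$ is introduced within the proof of their theorem 1.
3. No density is bounded away from zero on the whole line. We impose the bounds near $X_{i,S_j}^T\alpha_j^0$, which is where their lemmas 3 and 4 use them.

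The first two points cannot be omitted. Take $\tau=1/2$, condition on an intercept only, and let $V_i$ and $\epsilon_i$ be independent random signs and standard normal variables. If $X_{i,j}=V_i$ and $Y_{i+1}=\zeta V_i+\epsilon_i$ for a single independent random sign $\zeta$, the population QPC is zero. If $Y_{i+1}=V_i+\epsilon_i$ and $X_{i,j}=n^{-2}V_i+T_i$ with independent $T_i\sim\text{Bernoulli}(n^{-2})$, it tends to zero. In both cases the absolute sample QPC tends in probability to $P(|\epsilon_i|\le1)>0$.

We now set up the proof. Assume

$$
0<\kappa<\tfrac12,\qquad r_n\le Cn^\gamma,\qquad 0\le\gamma<\min(2\kappa,1-2\kappa).\tag{2}
$$

Fix $j$ and write $r=r_n$. For a constant $\eta>0$ to be chosen at the end, put

$$
\delta=\eta r^{-1/2}n^{-\kappa},\qquad h=Kr\delta,\qquad K=\frac{1+M_1/\tau_*}{\underline f\,m},\qquad \tau_*=\min(\tau,1-\tau).
$$

By (2), $r\delta\to0$ and $n\delta^2\to\infty$, both at least at a polynomial rate. We take $n$ large enough that $h\le h_0$ and $r\delta\le m/2$.

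The conditional density of $e_i$ given $Z_i$ is $g(u|Z_i)=E[f_{Y_{i+1}|X_i}(Z_i^T\alpha_j^0+u)\mid Z_i]$, which lies in $[\underline f,\bar f]$ for $|u|\le h$. Define weights $w_i\in[0,1]$ by

$$
w_i=\frac{\underline f}{g(e_i|Z_i)}\ \text{ if }-\tau h\le e_i\le(1-\tau)h,\qquad w_i=0\ \text{ otherwise}.
$$

The weight cancels the density, and the asymmetric window balances the two values of $\psi_\tau$:

$$
E[w_i|Z_i]=\underline fh,\qquad E[w_i\psi_\tau(e_i)|Z_i]=\underline f\left[(\tau-1)\tau h+\tau(1-\tau)h\right]=0.\tag{3}
$$

Let $\Omega_j$ be the event on which both of the following hold.

(a) Every entry of

$$
Z_iZ_i^T,\quad U_iZ_i,\quad U_i^2,\quad \psi_\tau(e_i)U_i,\quad 1(|e_i|\le h),\quad w_iZ_iZ_i^T,\quad (1-w_i)\psi_\tau(e_i)Z_i
$$

has sample mean within $\delta$ of its expectation.

(b) At most $2nr\delta$ of the residuals $\hat e_i$ are zero.

No estimator appears in (a). Under (a), each vector mean has error at most $r^{1/2}\delta$ in Euclidean norm, and each matrix mean has error at most $r\delta$ in operator norm. If $S_j$ is empty, statements about these vectors and matrices are vacuous.

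The first lemma is deterministic and bounds the number of sign changes. The second verifies its hypothesis on $\Omega_j$, and the third shows that $\Omega_j$ is likely.

**Lemma 1.** *Suppose $a_1,\dots,a_n$ satisfy*

$$
a_i\in[\tau-1,\tau],\qquad \sum_{i=1}^na_iZ_i=0,\qquad a_i=\psi_\tau(e_i)\ \text{ whenever }|e_i|>h.\tag{4}
$$

*Then*

$$
\#\{i:\psi_\tau(\hat e_i)\ne\psi_\tau(e_i)\}\le2\,\#\{i:|e_i|\le h\}+\#\{i:\hat e_i=0\}.
$$

**Lemma 2.** *Under assumptions 3.1–3.4, numbers satisfying (4) exist on $\Omega_j$.*

**Lemma 3.** *Under assumptions 3.1–3.4 and (2), there is a constant $c>0$ such that $P(\Omega_j)\ge1-e^{-cn\delta^2}$ for sufficiently large $n$.*

**Theorem 1.** *Under assumptions 3.1–3.4 and (2), for every $C_1>0$ there is $C_2>0$ such that, for sufficiently large $n$,*

$$
P\left(\Delta_n\ge C_1r_n^{1/2}n^{-\kappa}\right)\le p_n\,e^{-C_2n^{1-2\kappa}/r_n}.\tag{5}
$$

*In particular, (1) holds.*

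*Proof.* We work on $\Omega_j$ and put $M_0=M_1+M_2$, so that $|U_i|\le M_0$. Since $P(|e_i|\le h)\le2\bar fh$, lemmas 1 and 2 give

$$
E_n|\psi_\tau(\hat e)-\psi_\tau(e)|\le2(2\bar fh+\delta)+2r\delta\le4(\bar fK+1)r\delta.\tag{6}
$$

The differences $U_i-\hat U_i$ are the fitted values in the least squares regression of $U_i$ on $Z_i$. We have $E[U_iZ_i]=0$ and $\lambda_{\min}(E_n[ZZ^T])\ge m-r\delta\ge m/2$. Hence

$$
E_n[(U-\hat U)^2]=E_n[UZ]^T\left(E_n[ZZ^T]\right)^{-1}E_n[UZ]\le\frac{2r\delta^2}{m}.\tag{7}
$$

For the numerator, (6), (7), and the Cauchy–Schwarz inequality yield

$$
\begin{aligned}
\left|E_n[\psi_\tau(\hat e)\hat U]-E[\psi_\tau(e_i)U_i]\right|
&\le E_n|\hat U-U|+M_0E_n|\psi_\tau(\hat e)-\psi_\tau(e)|+\delta\\
&\le\left(\sqrt{2/m}+4M_0(\bar fK+1)+1\right)r\delta .
\end{aligned}
$$

For the denominator, orthogonality gives $\hat\sigma_j^2=E_n[U^2]-E_n[(U-\hat U)^2]$, so

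$$
|\hat\sigma_j^2-\sigma_j^2|\le\delta+2r\delta^2/m\le2\delta .
$$

The map $(x,s)\mapsto x/\sqrt{\tau(1-\tau)s}$ is Lipschitz on $\{|x|\le M_0+1,\ s\ge c_\sigma/2\}$. For large $n$, this set contains both the population pair and the sample pair. Therefore, on $\Omega_j$,

$$
|\widehat{qpcor}_{\tau,j}-qpcor_{\tau,j}|\le Lr\delta=L\eta\,r^{1/2}n^{-\kappa},
$$

where the constant $L$ does not depend on $\eta$. Choose $\eta=C_1/(2L)$. Lemma 3 and a union bound over $j$ give (5) with $C_2=c\eta^2$.

Finally, $\kappa<\frac14$ and $\gamma<2\kappa$ imply $\gamma<\frac12<1-2\kappa$, so (2) covers the whole range of (1). With $C_1^*=C_1$, $C_5^*=C_2$, and $C_6^*=1$, the right side of (5) is at most the third term of (1). ∎

**Remark 2.** The bound (5) tends to zero when $\log p_n=o(n^{1-2\kappa-\gamma})$. The slowest term in (1) has an exponent of order $n^{\min(1-4\kappa,1/2)}$, which is a strictly smaller power because $\gamma<2\kappa$. The range (2) and the exponent in (5) are those originally stated by Ma, Li, and Tsai (2017) for independent data. Under the conditions above, they are therefore valid even with mixing.

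The screening property follows in the usual way. Let $M_*$ be the set of relevant predictors, let $s_n=|M_*|$, and let $\hat M_{v_n}=\{j:|\widehat{qpcor}_{\tau,j}|\ge v_n\}$.

**Theorem 2.** *In addition to the conditions of theorem 1, suppose $\min_{j\in M_*}|qpcor_{\tau,j}|\ge C_0r_n^{1/2}n^{-\kappa}$ for some $C_0>0$, and set $v_n=\frac12C_0r_n^{1/2}n^{-\kappa}$. Then, for some $C_2>0$ and sufficiently large $n$,*

$$
P(M_*\subset\hat M_{v_n})\ge1-s_ne^{-C_2n^{1-2\kappa}/r_n}.
$$

*Proof.* An index $j\in M_*$ is missed only if its estimation error exceeds $v_n$. Apply the proof of theorem 1 with $C_1=C_0/2$, taking the union over $M_*$ only. ∎

## 4 Conclusion

The uniform convergence of the sample QPC follows from the concentration of $O(r_n^2)$ fixed scalar averages per predictor, a bound on the number of zero residuals, and a deterministic count of sign changes. This proves the theorem of Chen and Lee (2022) with a smaller failure probability and over a wider range of rates. Mixing enters only through lemma 3, so the argument applies to any other stationary process for which that lemma can be verified.

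## A Proofs

### A.1 Proof of lemma 1

Put $s_i=e_i-\hat e_i=Z_i^T(\hat\alpha_j-\alpha_j^0)$, so that $\sum_ia_is_i=0$. Define

$$
b_i=\lim_{t\downarrow0}\psi_\tau(\hat e_i+ts_i)\in\{\tau-1,\tau\}.
$$

Then $b_i=\psi_\tau(\hat e_i)$ unless $\hat e_i=0$. Since $a_i\in[\tau-1,\tau]$, it follows that $(b_i-a_i)\hat e_i\ge0$ for every $i$.

By the optimality of $\hat\alpha_j$, the function $t\mapsto\sum_i\rho_\tau(\hat e_i+ts_i)$ is minimized at zero. Its right derivative there is $\sum_ib_is_i$, which is thus nonnegative. Hence

$$
\sum_i(b_i-a_i)e_i=\sum_i(b_i-a_i)\hat e_i+\sum_ib_is_i\ge0 .
$$

Consider the terms on the left, and let $N=\#\{i:|e_i|\le h\}$. Each of the $N$ terms with $|e_i|\le h$ is at most $h$. A term with $|e_i|>h$ equals zero if $b_i=\psi_\tau(e_i)$, and equals $-|e_i|<-h$ otherwise. As the sum is nonnegative, there are at most $N$ terms of this last kind.

So $b_i\ne\psi_\tau(e_i)$ for at most $2N$ indices in all. Adding the indices with $\hat e_i=0$ completes the proof. ∎

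### A.2 Proof of lemma 2

Let

$$
H=E_n[wZZ^T],\qquad v=E_n[(1-w)\psi_\tau(e)Z].
$$

Since $Z_i$ is bounded and $P(e_i=0)=0$, dominated convergence gives the first-order condition $E[\psi_\tau(e_i)Z_i]=0$ for $\alpha_j^0$. Together with (3), this shows that $Ev=0$ and $EH=\underline fh\,E[Z_iZ_i^T]$. On $\Omega_j$, the choice of $K$ therefore gives

$$
\|v\|\le r^{1/2}\delta,\qquad \lambda_{\min}(H)\ge\underline fhm-r\delta=\frac{M_1r\delta}{\tau_*}.
$$

As $\|Z_i\|\le M_1r^{1/2}$, we obtain $|Z_i^TH^{-1}v|\le\tau_*$ for all $i$. Now set

$$
a_i=(1-w_i)\psi_\tau(e_i)-w_iZ_i^TH^{-1}v .
$$

This is a convex combination of two points of $[\tau-1,\tau]$. It equals $\psi_\tau(e_i)$ when $|e_i|>h$, because $w_i=0$ there. Finally, $E_n[aZ]=v-HH^{-1}v=0$. ∎

### A.3 Proof of lemma 3

*Part (a).* We use theorem 1 of Merlevède, Peligrad, and Rio (2009) in the following form. Let $\xi_i$ be centered real random variables with $|\xi_i|\le B$ and strong mixing coefficients at most $e^{-c_0k}$ at lag $k$. There is $c_1>0$, depending only on $c_0$, such that for all $n\ge4$ and $x\ge0$,

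$$
P\left(\Big|\sum_{i=1}^n\xi_i\Big|\ge x\right)\le2\exp\left(-\frac{c_1x^2}{nB^2+Bx\log n\log\log n}\right).
$$

There are at most $7r^2$ entries in (a). After centering, each is bounded by $B=2(1+M_1+M_2)^2$. Each is a nonrandom function of $(Y_{i+1},X_{i,j},Z_i)$, so its strong mixing coefficients are at most $\beta(k)$. Take $x=n\delta$. Since $\delta\log n\log\log n\to0$, (a) fails with probability at most $14r^2e^{-c_1n\delta^2/(2B^2)}$ for large $n$.

*Part (b).* Let $d=|S_j|$ and $k=\lceil n\delta\rceil$, so that $dk\le2nr\delta$ for large $n$. Split $\{1,\dots,n\}$ into residue classes modulo $k$. If (b) fails, some class contains $d+1$ observations $(Z_i,Y_{i+1})$ on a common hyperplane $y=z^T\alpha$.

For independent observations, this event has probability zero. Indeed, given their regressors, any $d+1$ responses have a joint density on $\mathbb R^{d+1}$, and the event confines them to a fixed subspace of dimension at most $d$.

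Separating one observation at a time in the definition of $\beta(k)$ shows that the law of a class with $\ell$ members is within total variation $\ell\beta(k)$ of the product of its marginals. Summing over the classes, (b) fails with probability at most $n\beta(k)\le ne^{-c_0n\delta}$.

Combining the two parts,

$$
1-P(\Omega_j)\le14r^2e^{-c_1n\delta^2/(2B^2)}+ne^{-c_0n\delta}.
$$

For large $n$ we have $\delta\le1$ and $r\le n$, and $n\delta^2/\log n\to\infty$. The right side is therefore eventually at most $e^{-cn\delta^2}$ with $c=\frac12\min\{c_0,c_1/(2B^2)\}$. ∎
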